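# Global Efficiency and Exact Local Minimax Risk in Double Single Index Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In the double single index model, one linear combination of a multivariate response depends on the covariates only through one linear combination of them. The existing locally efficient estimator is guaranteed to attain the information bound when two working densities are correct. We construct an estimator that attains the bound without working models. Besides identification and a rank condition, we assume finite moments, a weak continuity condition on the density of one covariate, and a Lipschitz condition on the link between the two indices. The response needs no density, and its remaining dependence on the covariates needs no smoothness. We also extend the bound to distributions that have no score, and show that it gives the exact local minimax risk over weak neighbourhoods, attained by the same estimator. When the rank condition fails, locally uniform root-$n$ estimation is impossible. A related confidence region has uniform asymptotic coverage without identification or the rank condition.

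*Key words:* conditional independence, local asymptotic minimaxity, semiparametric efficiency, single index models, weak identification

## 1. Introduction

When several outcomes are recorded together with several covariates, one often wants a single summary of each set that carries an interpretable part of their association. Canonical correlation analysis (Hotelling, 1936) provides such a pair for linear association, and Xia (2008) allows a nonlinear conditional mean. The double single index (DSI) model of Chen & Ma (2017) works with the whole conditional distribution. For $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ with $p,q\ge2$, it assumes that

$$\alpha^\top Y\ \perp\!\!\!\perp\ X\mid \beta^\top X \tag{1}$$

for unknown vectors $\alpha$ and $\beta$. The nuisance parameters are the law $\eta_1$ of $X$, the law $\eta_2$ of $\alpha^\top Y$ given $\beta^\top X$, and the law $\eta_3$ of the remaining responses given $(\alpha^\top Y,X)$.

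Chen & Ma (2017) derived the efficient score. Their main result, Theorem 2, gives an estimator based on working models for $\eta_2$ and $\eta_3$. It is asymptotically normal under regularity conditions, and it is efficient when both working models are correct. They regarded efficiency without such models as out of practical reach, since the score involves a derivative of $\eta_3$ and a regression on $p+1$ variables.

This difficulty does not arise for a scalar response, where efficient estimators were given by Delecroix *et al.* (2003) and Ma & Zhu (2013), and recently by Xu *et al.* (2026) for independent errors and Gaussian covariates. For a different reduction of a multivariate response, the inner envelope, Ma *et al.* (2022) obtain global efficiency from kernel estimates of the full conditional densities. Another route to efficiency uses a growing number of moment conditions (Chamberlain, 1987; Donald *et al.*, 2003; Newey, 2004). The closest method to ours is that of Poirier (2017), who uses zero-covariance conditions for models defined by independence restrictions. To our knowledge, these efficiency results concern a fixed regular distribution and its contiguous alternatives.

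We prove three results for (1), in fixed dimension and under the moment, covariate and link conditions C1–C3 below. None of these conditions imposes smoothness on $\eta_3$.

First, under identification and a rank condition, a single estimator attains a variance bound $V$. This matrix is defined even when there is no score, and it equals the bound of Chen & Ma (2017) in the smooth case.

Second, at such a distribution with an interior parameter, $V$ gives the exact local minimax risk over weak neighbourhoods. The radius of the neighbourhood is held fixed as $n\to\infty$, and only then sent to zero. The estimator is therefore optimal against non-contiguous alternatives with arbitrarily rough $\eta_3$. The rank condition is also necessary for a locally uniform root-$n$ rate.

Third, we give a confidence region whose asymptotic coverage is uniform over all distributions satisfying C1–C3, identified or not.

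Several ingredients come from earlier work. Doubly centred moments are from Ma & Zhu (2012) and Chen & Ma (2017). Binning the conditioning variable is familiar from conditional independence testing (Neykov *et al.*, 2021). We regularize the weight matrix in the spirit of Carrasco & Florens (2000), and use Le Cam's discretized one-step method. The definition of $V$ is modelled on the variational Fisher information of Huber (1964), and Stone (1975) is a precedent for adaptation without finite information. The main new steps are an expansion of the binned moments that is uniform in $\eta_3$, and a smoothing operation that preserves (1) and produces a regular distribution with almost no gain in information.

## 2. Methodology

We use the parameterization of Chen & Ma (2017), in which the last components of $\alpha$ and $\beta$ equal one. The other components form $\gamma\in\mathbb R^m$, where $m=p+q-2$, and $\gamma$ lies in a known compact set $\Gamma$. Let $X_r$ and $Y_r$ contain all but the last components of $X$ and $Y$. For $\theta=(\theta_\alpha,\theta_\beta)\in\mathbb R^m$ put

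$$U_\theta=Y_q+\theta_\alpha^\top Y_r,\qquad T_\theta=X_p+\theta_\beta^\top X_r,\qquad U=U_\gamma,\qquad T=T_\gamma .$$

The data are $n$ independent copies of $(X,Y)$. For a continuously differentiable $g$, write $\|g\|_*=\max(\sup|g|,\sup|g'|)$.

Fix $\kappa\in(0,1]$ and $d\ge0$. Let $\mathcal P(L)$ be the class of pairs $(P,\gamma)$, with $P$ a law of $(X,Y)$ and $\gamma\in\Gamma$, that satisfy the following conditions.

**C1.** $E|Y_r|^2\le L$ and $E|X|^{2d+2}\le L$.

**C2.** Given $X_r$, the variable $X_p$ has a density $f_p(\cdot\mid X_r)$, and for $0<\varepsilon\le1$,
$$E\sup_{|s|\le\varepsilon}\int|f_p(x+s\mid X_r)-f_p(x\mid X_r)|\,dx\le L\varepsilon^\kappa .$$

**C3.** The law of $U$ given $X$ is $\eta_2(\cdot\mid T)$ for a Markov kernel $\eta_2$. For all real $t,t'$ and all $g$ with $\|g\|_*<\infty$, the function $\mu_g(t)=\int g(u)\,\eta_2(du\mid t)$ satisfies
$$|\mu_g(t)-\mu_g(t')|\le L\|g\|_*(1+|t|+|t'|)^d|t-t'| .$$

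The procedures below do not use $L$, $\kappa$ or $d$. Condition C2 permits discrete $X_r$ and discontinuous or unbounded densities. Condition C3 contains (1), and permits discrete or singular $U$. The only restriction on $\eta_3$ is the second moment in C1. The three simulation models of Chen & Ma (2017) satisfy C1–C3 with $\kappa=d=1$.

We first define the variance bound. Let $\mathcal T$ be the linear span of the products $g(u)h(x)$ with $g\in C_c^\infty(\mathbb R)$ and $h\in C_c^\infty(\mathbb R^p)$. Define linear maps on $\mathcal T$ by

$$\Pi(gh)=\{g(U)-\mu_g(T)\}\{h(X)-E(h\mid T)\},\qquad
D(gh)=E\left[\begin{pmatrix}g'(U)Y_r\\-\mu_g'(T)X_r\end{pmatrix}\{h(X)-E(h\mid T)\}\right]. \tag{2}$$

The derivative $\mu_g'(T)$ exists almost surely, by C2 and C3. Lemma 2 below shows that $D(gh)$ is the gradient at $\gamma$ of $\theta\mapsto E\,\mathrm{cov}\{g(U_\theta),h(X)\mid T_\theta\}$. The identification and rank conditions are as follows.

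**I1.** The only $\theta\in\Gamma$ with $U_\theta\perp\!\!\!\perp X\mid T_\theta$ is $\gamma$.

**I2.** $D(\mathcal T)=\mathbb R^m$.

By Lemma 2, I2 implies I1 when $\Gamma$ is a small enough neighbourhood of $\gamma$. Under I2, define the positive semidefinite matrix $V$ by

$$c^\top Vc=\inf\{E(\Pi b)^2:\ b\in\mathcal T,\ D(b)=c\},\qquad c\in\mathbb R^m. \tag{3}$$

To compare (3) with the usual bound, suppose that some square integrable vector $S$ satisfies

$$E(S\mid X)=0,\qquad D(b)=-E\{(\Pi b)S\}\quad\text{for all }b\in\mathcal T. \tag{4}$$

Put $S_{\rm eff}=E(S\mid U,X)-E(S\mid U,T)$ and $\mathcal I=E(S_{\rm eff}S_{\rm eff}^\top)$. We check in A.1 that I2 is then equivalent to nonsingularity of $\mathcal I$, and that $V=\mathcal I^{-1}$. We also check that the ordinary score satisfies (4) in the smooth case. There $S_{\rm eff}$ is exactly the efficient score of Chen & Ma (2017).

We now construct the estimator. Choose countable subsets of $C_c^\infty(\mathbb R)$ and $C_c^\infty(\mathbb R^p)$ whose spans are dense for $\|\cdot\|_*$ and for the supremum norm, respectively. Rescale their elements so that $|g|,|g'|,|g''|,|h|,|\nabla h|\le1$. List all pairs as $(g_j,h_j)$, $j\ge1$, and set

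$$k=\lceil\log n\rceil,\qquad w=n^{-2/3}.$$

For a given $\theta$, sort the observations into bins according to the interval $[\nu w,(\nu+1)w)$, $\nu\in\mathbb Z$, that contains $T_{\theta,i}$. Let $\widehat\psi_i(\theta)\in\mathbb R^k$ have entries

$$\widehat\psi_{ij}(\theta)=\{g_j(U_{\theta,i})-\bar g_{ij}\}\{h_j(X_i)-\bar h_{ij}\},$$

where the bars denote sample averages over the bin of observation $i$. Define

$$G(\theta)=\frac1n\sum_i\widehat\psi_i(\theta),\qquad \widehat\Sigma(\theta)=\frac1n\sum_i\widehat\psi_i(\theta)\widehat\psi_i(\theta)^\top,\qquad \widehat W(\theta)=\{\widehat\Sigma(\theta)+k^{-1}I\}^{-1}.$$

Let $\widehat D(\theta)$ be the $k\times m$ matrix with columns $n^{1/4}\{G(\theta+n^{-1/4}e_l)-G(\theta)\}$, where $e_l$ is the $l$th unit vector. Partition $\mathbb R^m$ into cubes of side $n^{-1/2}k^{-2}$, and let $\Gamma_n$ be the set of centres of the cubes that meet $\Gamma$. Let $\widetilde\gamma$ minimize $|G|$ over $\Gamma_n$. With all quantities evaluated at $\widetilde\gamma$, set

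$$\widehat V=(\widehat D^\top\widehat W\widehat D)^{-1},\qquad \widehat\gamma=\widetilde\gamma-\widehat V\widehat D^\top\widehat W\,G, \tag{5}$$

using the Moore–Penrose inverse if necessary.

**Theorem 1.** *Let $(P,\gamma)\in\mathcal P(L)$ satisfy I1 and I2.*

*(i) Under $P$,*
$$\sqrt n(\widehat\gamma-\gamma)\to N(0,V)$$
*in distribution, and $\widehat V\to V$ in probability. If (4) holds, then*
$$\sqrt n(\widehat\gamma-\gamma)=n^{-1/2}\sum_{i=1}^n\mathcal I^{-1}S_{\rm eff}(X_i,Y_i)+o_p(1).$$

*(ii) Let $(P_n,\gamma_n)\in\mathcal P(L)$ be any sequence with $P_n\to P$ weakly. Under sampling from $P_n$, the sequence $\sqrt n(\widehat\gamma-\gamma_n)$ is tight, and each of its subsequential limits is $N(0,\Omega)$ for some $\Omega\preceq V$.*

Part (i) replaces local efficiency by global efficiency. It allows $V$ to be singular, in which case the error is $o_p(n^{-1/2})$ in the null directions. Part (ii) places no restriction on how slowly $P_n$ converges. The regression of $Y_r$ on $(U,X)$ under $P_n$ may oscillate too fast to be estimated at all.

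We next show that the guarantee in (ii) cannot be improved, even when $P$ has no score. Fix $L'>L$. Let $\mathcal N_\varepsilon$ consist of the pairs $(Q,\gamma')\in\mathcal P(L')$ with $|\gamma'-\gamma|<\varepsilon$ and with $Q$ at Prokhorov distance less than $\varepsilon$ from $P$. Let $\ell\ge0$ be a bounded continuous loss with convex symmetric sublevel sets, and let $Z\sim N(0,I_m)$. Infima below are over all estimators $\check\gamma$.

**Theorem 2.** *Let $(P,\gamma)\in\mathcal P(L)$, with $\gamma$ in the interior of $\Gamma$, and let $\varepsilon>0$.*

*(i) If I2 holds, then*
$$\liminf_{n\to\infty}\ \inf_{\check\gamma}\ \sup_{\mathcal N_\varepsilon}E_Q\,\ell\{\sqrt n(\check\gamma-\gamma')\}\ \ge\ E\,\ell(V^{1/2}Z).$$
*If I1 also holds, the estimator (5) attains this bound:*
$$\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\mathcal N_\varepsilon}E_Q\,\ell\{\sqrt n(\widehat\gamma-\gamma')\}=E\,\ell(V^{1/2}Z). \tag{6}$$

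*(ii) If I2 fails, then for every finite $A$,*
$$\lim_{n\to\infty}\ \inf_{\check\gamma}\ \sup_{\mathcal N_\varepsilon}Q\{\sqrt n|\check\gamma-\gamma'|>A\}=1 .$$

The lower bounds use only distributions with the same $\eta_1$ as $P$, so knowing the covariate law would not help. Part (ii) is an analogue, valid without a score, of the impossibility result of Chamberlain (1986) for zero information.

Condition I2 fails for Gaussian data, as Section 3 shows, so inference that does not rely on it is useful. Following the principle of inverting identification-robust score tests (Kleibergen, 2005; Lee, 2024), define

$$\Xi(\theta)=n\,G^\top\widehat W\widehat D\,(\widehat D^\top\widehat W\widehat D+k^{-1}I)^{-1}\widehat D^\top\widehat WG,$$

with all quantities evaluated at $\theta$. For $a\in(0,1)$, let $\mathcal C_n$ be the union of the cubes whose centres $\theta\in\Gamma_n$ satisfy

$$|G(\theta)|\le k^2n^{-1/2}\qquad\text{and}\qquad \Xi(\theta)\le\chi^2_{m,1-a}. \tag{7}$$

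**Theorem 3.** *For every $L$,*
$$\liminf_{n\to\infty}\ \inf_{(P,\gamma)\in\mathcal P(L)}P(\gamma\in\mathcal C_n)\ge1-a .$$
*Suppose further that $(P,\gamma)\in\mathcal P(L)$ satisfies I1 and I2, that $\gamma$ is interior to $\Gamma$, and that $V$ is nonsingular. Then $\sqrt n(\mathcal C_n-\widehat\gamma)$ converges in probability, in Hausdorff distance, to the efficient ellipsoid $\{x:x^\top V^{-1}x\le\chi^2_{m,1-a}\}$.*

## 3. Examples

### 3.1. Gaussian data

Let $(X,Y)$ be nondegenerate Gaussian. Then (1) holds for every $\alpha$, with $\beta$ proportional to $\mathrm{cov}(X)^{-1}\mathrm{cov}(X,Y)\alpha$. Where the last component of this vector is nonzero, the solutions $\theta$ form a smooth manifold of dimension $q-1$. By Lemma 2, every tangent vector $v$ satisfies $v^\top D\equiv0$, so I2 fails. By Theorem 2(ii), no estimator is uniformly root-$n$ consistent near such a pair $(P,\gamma)$ with $\gamma$ interior. The coverage statement of Theorem 3 still applies.

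### 3.2. A response without a density

Take $p=q=2$ and $\Gamma=[-2,2]^2$, and let $X_1,X_2,\epsilon$ be independent standard normal variables. Split the line into $N$ intervals of equal normal probability, and let $\omega$ be a nonconstant function that is constant on each interval. For $a\in\{0,1\}$ and $s=(1+a^2)^{1/2}$, set

$$Y_1=\{a\epsilon+\omega(X_1)\}/s,\qquad Y_2=X_2+\{\epsilon-a\,\omega(X_1)\}/s .$$

Then $aY_1+Y_2=X_2+s\epsilon$, so C1–C3 hold with $\gamma=(a,0)$. The conditional mean $E(U_\theta\mid X)=X_2+(\theta_\alpha-a)\omega(X_1)/s$ is a function of $T_\theta$ only when $\theta=\gamma$, which gives I1.

Here $Y_1$ is a discontinuous function of $(U,X)$, so no working density for $\eta_3$ can be correct. Nevertheless, Gaussian integration by parts gives (4) with

$$S=S_{\rm eff}=\big(-\epsilon\{\omega(X_1)-E\omega(X_1)\}/s^2,\ \epsilon X_1/s\big)^\top .$$

Its covariance is nonsingular, and Theorem 1 applies.

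This example also shows why Theorem 1(ii) uses the bound at the limit $P$ rather than the bound at $P_n$. Following a mixing idea of Robins & Ritov (1997), draw the $N$ values of $\omega$ independently from $N(0,1)$. As $N\to\infty$, we have $V\to\mathrm{diag}(s^4,s^2)$ and $E\omega(X_1)^2\to1$ in probability. The mixture law of the sample is within $n^2/N$, in total variation, of a Gaussian product law that does not depend on $a$. Indeed, the two laws agree whenever the values of $X_1$ fall in distinct intervals.

Hence, for a fixed large $L$, every $n$ and every estimator, some identified member of $\mathcal P(L)$ with $V\preceq5I$ has $P(|\check\gamma-\gamma|\ge1/2)\ge1/3$. A bound on $V$ alone thus does not even give uniform consistency.

## 4. Discussion

Under C1–C3, I1 and I2, neither the dimension nor the roughness of $\eta_3$ prevents first-order efficiency in the DSI model. Section 3.2 identifies a sense in which the concern of Chen & Ma (2017) remains valid. Information carried by very fine features of $\eta_3$ is eventually used at each fixed distribution, but it cannot be used uniformly. Theorem 2 gives the risk that can be guaranteed over a neighbourhood.

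Our results are asymptotic, with $p$ and $q$ fixed, and they give no rate at which the variance approaches $V$. The tuning constants and the grid search were chosen to keep the proofs simple, and we have not studied their finite sample performance. Conditions C1–C3 take the place of the regularity conditions in the supplement of Chen & Ma (2017); we do not claim that either set implies the other.

## Supporting information

Write $\|\cdot\|_2$ for the $L^2$ norm and $\Theta=\{\theta:\mathrm{dist}(\theta,\Gamma)\le1\}$. Unless stated otherwise, $\delta=\theta-\gamma$, and constants $C$ depend only on $L,\kappa,d,p,q$ and $\Gamma$.

### A.1. The variance bound

By (1), the projections $E(\cdot\mid X)$ and $E(\cdot\mid U,T)$ on $L^2(U,X)$ commute, and their product is $E(\cdot\mid T)$. Thus $\Pi$ is the orthogonal projection onto
$$\Lambda^\perp=\{b(U,X):E(b\mid X)=E(b\mid U,T)=0\}.$$
Since $\mathcal T$ is dense in $L^2(U,X)$, the space $\Pi\mathcal T$ is dense in $\Lambda^\perp$. The right side of (3) is the square of a quotient of a Hilbertian seminorm, so it is a quadratic form. By C1 and C3,

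$$|D(gh)|+\|\Pi(gh)\|_2\le C\|g\|_*\sup|h|. \tag{8}$$

Under (4) we have $D(b)=-E\{(\Pi b)S_{\rm eff}\}$, and the components of $S_{\rm eff}$ lie in $\Lambda^\perp$. By density, $v^\top D\equiv0$ if and only if $v^\top S_{\rm eff}=0$. So I2 is equivalent to nonsingularity of $\mathcal I$. The Cauchy–Schwarz inequality gives $V\succeq\mathcal I^{-1}$, and letting $\Pi b\to-c^\top\mathcal I^{-1}S_{\rm eff}$ gives equality.

By the smooth case we mean the following. The conditional density $f$ of $(Y_r,U)$ given $X$ is absolutely continuous in $u$; any dominating measure for $y_r$ may be used. The density $\eta_2(u\mid t)$ can be differentiated in $t$ under the integral against bounded functions. Finally, the score
$$S=\begin{pmatrix}Y_r\,\partial_u\log f\\ X_r\,\partial_t\log\eta_2\end{pmatrix}$$
is square integrable. Then $E(S\mid X)=0$. Integration by parts in $u$, together with $\mu_g'(t)=\int g\,\partial_t\eta_2\,du$, gives $D(gh)=-E[g(U)\{h-E(h\mid T)\}S]$. Replacing $g(U)$ by $g(U)-\mu_g(T)$ leaves this unchanged, which proves (4).

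### A.2. Population moments

Put $[t]_w=w\lfloor t/w\rfloor$ and $[t]_0=t$. In this subsection $w\in[0,1]$ is arbitrary, $(g,h)$ is one of the pairs $(g_j,h_j)$, and $\mu=\mu_g$.

**Lemma 1.** *For every $\theta$,*
$$E\big|E(h\mid T_\theta)-E(h\mid[T_\theta]_w)\big|\le Cw^\kappa. \tag{9}$$
*For each $z\in(0,1]$ there is a function $\phi$ with $|\phi|\le1$ such that, whenever $|\theta-\gamma|$, $|\theta'-\gamma|$ and $w$ are at most $z$,*
$$\|E(h\mid[T_\theta]_w)-\phi(T_{\theta'})\|_2\le Cz^{\kappa/8}. \tag{10}$$
*For such $\theta$, the laws of $(X_r,T_\theta)$ and $(X_r,T)$ are within $Cz^{\kappa/2}$ in total variation.*

*Proof.* Let
$$F_h(t)=E\{h(X_r,t-\theta_\beta^\top X_r)f_p(t-\theta_\beta^\top X_r\mid X_r)\}.$$
Then $F_1$ is the density of $T_\theta$, and $E(h\mid T_\theta)=(F_h/F_1)(T_\theta)$. By C2 and $|\nabla h|\le1$, a translation by at most $w$ changes $F_h$ and $F_1$ by at most $Cw^\kappa$ in $L^1(\mathbb R)$. So both are within $Cw^\kappa$ of their bin averages $\bar F_h$ and $\bar F_1$. Since $|\bar F_h|\le\bar F_1$, the left side of (9) is at most $\int|F_h-\bar F_h|+\int|F_1-\bar F_1|$. This proves (9).

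Put $\varepsilon=z^{1/4}$, and let $\phi$ be the step function with $\phi(T)=E(h\mid[T]_\varepsilon)$, set to zero on null bins. If $[T_\theta]_\varepsilon\ne[T]_\varepsilon$, then $z|X_r|>\varepsilon^2$ or $\mathrm{dist}(T,\varepsilon\mathbb Z)\le\varepsilon^2$. The first event has probability at most $Cz$. The second has probability at most $2\varepsilon+C\varepsilon^\kappa$, by comparing the density of $T$ with its bin average. The same holds for $\theta'$.

For any two discrete variables $J$ and $J'$,
$$\sum_\nu P(J=\nu)\,|E(h\mid J=\nu)-E(h\mid J'=\nu)|\le2\sum_\nu E|1_{J=\nu}-1_{J'=\nu}|=4P(J\ne J').$$
Hence $E(h\mid[T_\theta]_\varepsilon)$, $\phi(T_\theta)$ and $\phi(T_{\theta'})$ are within $C\varepsilon^\kappa$ of each other in $L^1$. Applying (9) with widths $w$ and $\varepsilon$ bounds the difference in (10) by $Cz^{\kappa/4}$ in $L^1$. Boundedness then gives (10).

The total variation distance is at most $Lz^{\kappa/2}+2P(|X_r|>z^{-1/2})\le Cz^{\kappa/2}$. ∎

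Write $T^\circ=[T_\theta]_w$, and define
$$A=g(U_\theta)-E\{g(U_\theta)\mid T^\circ\},\qquad B=h(X)-E(h\mid T^\circ),\qquad M_w(\theta)=E(AB),$$
$$\rho=g(U_\theta)-g(U)+\mu(T)-\mu(T^\circ).$$

**Lemma 2.** *For $\theta\in\Theta$,*
$$E(AB\mid T^\circ)=E(\rho B\mid T^\circ),\qquad \|\rho\|_2\le C(|\delta|+w),\qquad |M_w(\theta)-M_0(\theta)|\le Cw^\kappa. \tag{11}$$
*If $z=\max(|\delta|,w)\le1$, then*
$$\|AB-\Pi(gh)\|_2\le Cz^{\kappa/8},\qquad |M_w(\theta)-D(gh)^\top\delta|\le C(|\delta|z^{\kappa/8}+w). \tag{12}$$

*Proof.* Let $A_0=g(U)-\mu(T)$ and $B_0=h-E(h\mid T)$. Then $A=A_0+\rho-E(\rho\mid T^\circ)$ and $E(A_0\mid X)=0$, which gives the identity in (11). The bound on $\rho$ follows from C1 and
$$|\rho|\le|\delta||Y_r|+C(|\delta|+w)(1+|X|)^{d+1}.$$
The last bound in (11) follows from (9), because $M_w(\theta)=E\{g(U_\theta)B\}$.

For (12) we may assume $z>0$. By (10), $\|B-B_0\|_2\le Cz^{\kappa/8}$. Together with $\|A-A_0\|_2\le\|\rho\|_2$, this proves the first bound.

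For the second, put $T_s=T+s\delta_\beta^\top X_r$. Taylor's formula for $g$ and absolute continuity of $\mu$ give
$$\rho=\delta_\alpha^\top Y_r\,g'(U)-\int_0^1\delta_\beta^\top X_r\,\mu'(T_s)\,ds+\rho_1,\qquad E|\rho_1|\le C(|\delta|^2+w).$$
Substitute this in $M_w(\theta)=E(\rho B)$. In the first term, replacing $B$ by $B_0$ costs at most $C|\delta|z^{\kappa/8}$.

In the second term $\mu'$ need not be continuous, so we transfer the shift to the covariate law. Define
$$\Phi(x_r,t)=\mu'(t)\,x_r\,\{h(x_r,t-\gamma_\beta^\top x_r)-\phi(t)\}.$$
We have $\|\mu'(T_s)X_r\|_2\le C$ for $0\le s\le1$. So (10) and $|\nabla h|\le1$ give
$$E|\mu'(T_s)X_rB-\Phi(X_r,T_s)|+E|\mu'(T)X_rB_0-\Phi(X_r,T)|\le Cz^{\kappa/8}.$$
Both $\Phi(X_r,T_s)$ and $\Phi(X_r,T)$ have bounded second moments. The Cauchy–Schwarz inequality and the total variation bound in Lemma 1 show that their means differ by at most $Cz^{\kappa/4}$. This proves (12). ∎

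**Lemma 3.** *Let $(P_n,\gamma_n)$ and $(P,\gamma)$ belong to $\mathcal P(L)$, with $P_n\to P$ weakly. If $\theta_n\to\theta$ in $\Theta$, then $M_0(\theta_n;P_n)\to M_0(\theta;P)$. If $(P,\gamma)$ satisfies I1, then:*

*(a) $\gamma$ is the only point of $\Gamma$ at which $M_0(\cdot\,;P)$ vanishes for all pairs $(g_j,h_j)$;*

*(b) $\gamma_n\to\gamma$;*

*(c) for fixed $j,l$, the values of $D(g_jh_j)$ and $E\{\Pi(g_jh_j)\Pi(g_lh_l)\}$ under $P_n$ converge to those under $P$.*

*Proof.* The law of $(X,U_{\theta_n},T_{\theta_n})$ under $P_n$ converges weakly to that of $(X,U_\theta,T_\theta)$ under $P$, and $T_\theta$ has no atoms. Fix $w>0$. Then $E(AB)$ is a sum over bins. Each term converges and is bounded by a constant times the bin probability, so by tightness the sum converges. The same holds for $E(A_jB_jA_lB_l)$, where the subscripts identify the pairs. Letting $w\downarrow0$ in (11) proves the first claim.

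Next,
$$M_0(\theta)=E\big(h(X)[E\{g(U_\theta)\mid X\}-E\{g(U_\theta)\mid T_\theta\}]\big).$$
By density, this vanishes for all pairs if and only if $U_\theta\perp\!\!\!\perp X\mid T_\theta$. This proves (a). Since $M_0(\gamma_n;P_n)=0$ and $\Gamma$ is compact, (b) follows.

By (12), the $l$th entry of $D(gh)$ is the limit of $M_0(\gamma+se_l)/s$ as $s\downarrow0$. Likewise, $E\{\Pi(g_jh_j)\Pi(g_lh_l)\}$ is the limit of $E(A_jB_jA_lB_l)$ at $\theta=\gamma$ as $w\downarrow0$. Both limits are uniform over $\mathcal P(L)$, which proves (c). ∎

### A.3. Sample moments

From now on $w=n^{-2/3}$, and $n$ is large. Let $\psi\in\mathbb R^k$ have entries $\Pi(g_jh_j)$, and let $D_n$ be the $k\times m$ matrix with rows $D(g_jh_j)^\top$. Put
$$\Sigma_n=E\psi\psi^\top,\qquad W_n=(\Sigma_n+k^{-1}I)^{-1},\qquad Z_n=n^{-1/2}\sum_i\psi(X_i,Y_i).$$
Note that $\|D_n\|\le C\sqrt k$ and $(17k)^{-1}I\preceq W_n\preceq kI$.

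**Lemma 4.** *For $\theta\in\Theta$ and $j\le k$,*
$$|EG_j(\theta)-M_{w,j}(\theta)|\le C(|\delta|+w)n^{-1/9}. \tag{13}$$
*Let $\tau=\kappa/40$. With probability tending to one uniformly over $\mathcal P(L)$,*
$$|Z_n|\le k,\qquad \max_{\theta\in\Gamma_n}|G(\theta)-EG(\theta)|\le k^{3/2}n^{-1/2}, \tag{14}$$
*and, simultaneously for all $\theta\in\Gamma_n$ with $|\delta|\le k^3n^{-1/2}$,*
$$|\sqrt nG(\theta)-Z_n-\sqrt nD_n\delta|+\|\widehat D(\theta)-D_n\|+\|\widehat\Sigma(\theta)-\Sigma_n\|\le n^{-\tau}. \tag{15}$$

*Proof.* Fix $\theta$ and $j$. Let bin $\nu$ have probability $p_\nu$ and contain $N_\nu$ observations. Splitting the line at $\pm n^{1/9}$ gives
$$\bar N:=\sum_\nu\min(np_\nu,1)\le2n^{1/9}/w+2+nP(|T_\theta|>n^{1/9})\le Cn^{7/9}.$$
This quantity bounds the expected number of occupied bins. With bars denoting sample averages in a bin,
$$nG_j(\theta)=\sum_iA_iB_i-\Delta,\qquad \Delta=\sum_{\nu:N_\nu\ge1}N_\nu\bar A_\nu\bar B_\nu .$$

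Given the bin labels, the summands of $\Delta$ are independent, with means $\sigma_\nu=E(AB\mid\text{bin }\nu)$. Their second moments are at most $C$, because $A$ and $B$ are bounded and centred in each bin, so that $\bar A_\nu$ and $\bar B_\nu$ have fourth moments at most $CN_\nu^{-2}$. By (11) and the Cauchy–Schwarz inequality,
$$E\sum_{\nu:N_\nu\ge1}|\sigma_\nu|\le2\sum_\nu\min(np_\nu,1)\,E(|\rho|\mid\text{bin }\nu)\le2\|\rho\|_2(n\bar N)^{1/2}\le C(|\delta|+w)n^{8/9}.$$
This proves (13). It also gives $E|\Delta|\le C\{n^{7/18}+(|\delta|+w)n^{8/9}\}$.

Combining this with (12), for $z=\max(|\delta|,w)\le1$ we obtain
$$E\big|\{\sqrt nG(\theta)-Z_n-\sqrt nD_n\delta\}_j\big|\le C\{z^{\kappa/8}(1+\sqrt n|\delta|)+n^{-1/9}+zn^{7/18}\}. \tag{16}$$
Let $|\delta|\le k^3n^{-1/2}$. The right side of (16) is then at most $Cn^{-\kappa/32}$. Applying (16) also at $\theta+n^{-1/4}e_l$, subtracting, and multiplying by $n^{-1/4}$ gives the same bound for the expected absolute value of each entry of $\widehat D-D_n$.

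For observation $i$ in bin $\nu$ we have $\widehat\psi_{ij}=(A_i-\bar A_\nu)(B_i-\bar B_\nu)$. Moreover, $E\sum_\nu N_\nu(\bar A_\nu^2+\bar B_\nu^2)\le C\bar N$. With (12), this bounds the expected absolute value of each entry of $\widehat\Sigma-\Sigma_n$ by $C(n^{-1/9}+z^{\kappa/8})$.

Only $O(k^{5m})$ grid points satisfy $|\delta|\le k^3n^{-1/2}$. Markov's inequality and a union bound therefore prove (15).

Finally, $E|Z_n|^2\le16k$. Adding an observation with values $(g,h)$ to a bin of size $N$ changes $nG_j$ by $N(N+1)^{-1}(g-\bar g)(h-\bar h)$. So replacing one observation changes $nG_j$ by at most 8. The bounded differences inequality (McDiarmid, 1989) gives
$$P(|G_j-EG_j|>kn^{-1/2})\le2e^{-k^2/32}.$$
The size of $\Gamma_n$ is polynomial in $n$, so a union bound proves (14). ∎

### A.4. Proof of Theorem 1

We work under $(P_n,\gamma_n)$ as in (ii), which includes the constant sequence, and on the event of Lemma 4. Population quantities refer to $P_n$, except that $V$ refers to $P$.

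*Localization.* By I2 and (8), for some fixed $k_0$ the vectors $D(g_jh_j)$, $j\le k_0$, span $\mathbb R^m$ under $P$. By Lemma 3, the first $k_0$ rows of $D_n$ have smallest singular value at least some $c_0>0$ for large $n$. By (12) and (13), there is $z_0>0$ such that
$$|EG(\theta)|\ge \tfrac12c_0|\theta-\gamma_n|-O(w)\qquad\text{when }|\theta-\gamma_n|\le z_0 .$$
On the rest of $\Gamma_n$, $|EG(\theta)|$ stays bounded away from zero. Otherwise a subsequence of such points would converge to some $\theta\in\Gamma\setminus\{\gamma\}$. By (11), (13) and Lemma 3, all the moments $M_{0,j}(\theta;P)$ would vanish, contradicting Lemma 3(a). With (14) we conclude that, for large $n$,
$$\theta\in\Gamma_n,\quad |G(\theta)|\le k^2n^{-1/2}\quad\Longrightarrow\quad|\theta-\gamma_n|\le k^3n^{-1/2}. \tag{17}$$
Let $\theta_*$ be the centre of the cube containing $\gamma_n$. By (14) and (15), $|G(\theta_*)|\le k^2n^{-1/2}$. So (17), and hence (15), applies to $\widetilde\gamma$.

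*Expansion.* Put
$$V_n=(D_n^\top W_nD_n)^{-1},\qquad H_n=V_nD_n^\top W_n,\qquad \Omega_n=H_n\Sigma_nH_n^\top .$$
Then $H_nD_n=I$ and $\Omega_n\preceq V_n\preceq17kc_0^{-2}I$. All these matrices have norms bounded by powers of $k$. Hence (15) shows that $\widehat V-V_n$ and $\widehat V\widehat D^\top\widehat W-H_n$ have norms at most $n^{-\tau}$ times a power of $k$. Substituting in (5) gives
$$\sqrt n(\widehat\gamma-\gamma_n)=-H_nZ_n+O(n^{-\tau/2}). \tag{18}$$

*Variance.* For each $c\in\mathbb R^m$,
$$c^\top V_nc=\min\{v^\top\Sigma_nv+|v|^2/k:\ D_n^\top v=c\}.$$
Fix $\varepsilon>0$. By (3) and (8), there is a finite combination $b=\sum_jv_jg_jh_j$ that satisfies, under $P$,
$$D(b)=c,\qquad E(\Pi b)^2\le c^\top Vc+\varepsilon.$$
Here the equality is arranged by a small correction of the first $k_0$ coefficients. By Lemma 3, $D_n^\top v\to c$ and $v^\top\Sigma_nv\to E_P(\Pi b)^2$. A further $o(1)$ correction of the first $k_0$ coefficients gives $D_n^\top v=c$ exactly. Therefore
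$$\limsup_n c^\top\Omega_nc\le\limsup_n c^\top V_nc\le c^\top Vc. \tag{19}$$

The vector $H_nZ_n$ has covariance $\Omega_n$. It is a sum of independent centred terms, each bounded by $n^{-1/2}$ times a power of $k$. By Lindeberg's theorem, it converges to $N(0,\Omega)$ along any subsequence on which $\Omega_n\to\Omega$. Together with (18) and (19), this proves (ii).

Now let $P_n=P$. We have $c^\top H_n\psi=\Pi b$ for some $b\in\mathcal T$ with $D(b)=c$, so $\Omega_n\succeq V$. By (19), both $\Omega_n$ and $V_n$ converge to $V$, which proves the first two claims of (i).

Under (4), $E(-H_n\psi S_{\rm eff}^\top)=H_nD_n=I$. The covariance of $-H_n\psi-\mathcal I^{-1}S_{\rm eff}$ is therefore $\Omega_n-\mathcal I^{-1}$, which tends to zero. This proves the last claim. ∎

### A.5. Proof of Theorem 2

We use two standard results (van der Vaart, 1998, Theorem 8.11 and Lemma 8.5). Both hold for any nonnegative loss $\ell$ with convex symmetric sublevel sets.

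The first is the local asymptotic minimax theorem. Suppose that $\{Q_\delta\}$ is differentiable in quadratic mean at $0$, with nonsingular information $J$. Then every sequence of estimators $\check\delta$ satisfies
$$\sup_{F\text{ finite}}\ \liminf_n\ \max_{x\in F}E_{Q_{x/\sqrt n}}\ell(\sqrt n\check\delta-x)\ge E\,\ell(J^{-1/2}Z). \tag{20}$$
The second, a consequence of Anderson's lemma, is that $E\,\ell(\Omega^{1/2}Z)$ is nondecreasing in $\Omega$.

*Step 1: smoothing within the model.* Let $\vartheta$ be a fixed smooth function equal to $0$ on $[-1,1]$ and to $\pi/2$ outside $[-2,2]$. For $R\ge1$ put $\lambda(u)=\cos^2\vartheta(u/R)$. Then
$$(\lambda')^2\le CR^{-2}\lambda(1-\lambda). \tag{21}$$
Given $(X,Y)\sim P$, draw a Bernoulli variable $\xi$ with mean $\lambda(U)$ and an independent standard logistic variable $\epsilon$. For $\sigma>0$, let $Q$ be the law of
$$(X,\ \xi Y+\sigma\epsilon\,e_q).$$
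The new response index is $\xi U+\sigma\epsilon$, so $Q$ satisfies (1) with the same $\gamma$. Define
$$g_\sigma(u)=Eg(u+\sigma\epsilon),\qquad g^\sharp=\lambda g_\sigma+(1-\lambda)g_\sigma(0).$$
Then $\mu_g^Q=\mu^P_{g^\sharp}$ and $\|g^\sharp\|_*\le(1+C/R)\|g\|_*$. Conditions C1 and C2 are preserved, so $(Q,\gamma)\in\mathcal P\{L(1+C/R)\}$. Also $Q\to P$ weakly as $R\to\infty$ and $\sigma\to0$.

*Step 2: smoothing adds almost no information.* For $b=\sum_ig_ih_i\in\mathcal T$, an arbitrary finite sum of products, put
$$b^\sharp=\sum_i\{g_i^\sharp-g_{i,\sigma}(0)\}h_i\in\mathcal T.$$
On the original probability space define
$$F_1=\sum_i\{g_{i,\sigma}(U)-\mu^Q_{g_i}(T)\}\{h_i-E(h_i\mid T)\},$$
and define $F_0$ in the same way, with $g_{i,\sigma}(0)$ in place of $g_{i,\sigma}(U)$. These are the averages of $\Pi_Qb$ over $\epsilon$ when $\xi=1$ and $\xi=0$, respectively. Moreover, $\Pi_Pb^\sharp=\lambda F_1+(1-\lambda)F_0$, where $\lambda=\lambda(U)$. By Jensen's inequality,
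$$E_Q(\Pi_Qb)^2\ge E_P\{\lambda F_1^2+(1-\lambda)F_0^2\}=E_P(\Pi_Pb^\sharp)^2+E_P\{\lambda(1-\lambda)(F_1-F_0)^2\}.$$

By (2), the $\beta$ components of $D_P(b^\sharp)$ and $D_Q(b)$ agree, and their $\alpha$ components differ by $E_P\{\lambda'(U)(F_1-F_0)Y_r\}$. Using (21), C1 and the last display, we obtain
$$\|\Pi_Pb^\sharp\|_{L^2(P)}\le\|\Pi_Qb\|_{L^2(Q)},\qquad |D_P(b^\sharp)-D_Q(b)|\le\frac{C_0}R\|\Pi_Qb\|_{L^2(Q)}, \tag{22}$$
where $C_0$ does not depend on $R$, $\sigma$ or $b$.

*Step 3: differentiable submodels through $Q$.* In this step the variables have law $Q$, and constants may depend on $R$, $\sigma$ and the submodel. Let $K_\sigma$ be the density of $\sigma\epsilon$, so that $|K_\sigma'|\le K_\sigma/\sigma$. The density $f(u\mid y_r,x)$ of $U$ given $(Y_r,X)$ is a mixture of translates of $K_\sigma$. It is therefore positive and satisfies $|\partial_uf|\le f/\sigma$.

The density $\eta(u\mid t)$ of $U$ given $T=t$ is the integral, against the original kernel $\eta_2(dv\mid t)$, of
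$$v\mapsto\lambda(v)K_\sigma(u-v)+\{1-\lambda(v)\}K_\sigma(u).$$
Since $\lambda$ has compact support, this function lies between $C^{-1}K_\sigma(u)$ and $CK_\sigma(u)$, and its derivative is bounded by $CK_\sigma(u)$. By C3,
$$C^{-1}\le\frac{\eta(u\mid t)}{K_\sigma(u)}\le C,\qquad \frac{|\eta(u\mid t)-\eta(u\mid t')|}{K_\sigma(u)}\le C(1+|t|+|t'|)^d|t-t'|. \tag{23}$$
Thus $\partial_t\eta(U\mid T)$ exists almost surely, and $Q$ belongs to the smooth case of A.1. Let $S=(S_\alpha,S_\beta)$ be its score, and let $S_{\rm eff}$ and $\mathcal I_Q$ be the corresponding efficient score and information.

Let $\zeta(y_r,u,x)\in\mathbb R^m$ be bounded, with $E_Q(\zeta\mid U,X)=0$. Let $\varphi(u,t)\in\mathbb R^m$ have entries that are finite sums of functions $a(t)\{g(u)-\mu_g^Q(t)\}$, with $a,g\in C_c^\infty(\mathbb R)$. Write $t=\beta^\top x$ and $t_\delta=t+\delta_\beta^\top x_r$. For small $\delta$ define
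$$f_\delta=f(u\mid y_r,x)\,\frac{\eta(u\mid t_\delta)}{\eta(u\mid t)}\,\{1+\delta^\top\varphi(u,t_\delta)\}\{1+\delta^\top\zeta(y_r,u,x)\}.$$
Let $Q_\delta$ be the law under which $(Y_r,X,U_{\gamma+\delta})$ has density $f_\delta$ with respect to $\mathfrak m=Q_{Y_r,X}\otimes du$.

Integrating out $y_r$ shows that $X$ keeps its law, and that $U_{\gamma+\delta}$ given $X$ has density $\eta(u\mid t_\delta)\{1+\delta^\top\varphi(u,t_\delta)\}$. So $Q_\delta$ satisfies (1) with parameter $\gamma+\delta$.

For a test function $\tilde g$, each term of $\varphi$ changes $\mu_{\tilde g}^Q$ by an $O(|\delta|)$ multiple of $a\,(\mu^Q_{\tilde gg}-\mu^Q_{\tilde g}\mu^Q_g)$. The constant in C3 therefore grows by $O(|\delta|)$. The ratio $f_\delta/f$ is bounded and tends to one, so $E_{Q_\delta}|Y_r|^2\to E_Q|Y_r|^2$ and $Q_\delta\to Q$ weakly. Consequently, for large $R$ and small $\sigma$, we have $(Q_\delta,\gamma+\delta)\in\mathcal N_\varepsilon$ for all sufficiently small $\delta$.

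By (23), $|f_\delta/f-1|\le C|\delta|(1+|x|)^{d+1}$. Dominated convergence and C1 give
$$\sqrt{f_\delta}-\sqrt f=\tfrac12\{\delta_\beta^\top S_\beta+\delta^\top(\varphi+\zeta)\}\sqrt f+o(|\delta|)\quad\text{in }L^2(\mathfrak m).$$
In the fixed coordinates $(Y_r,X,U_\gamma)$, the density of $Q_\delta$ is $\mathcal S_\delta f_\delta$, where $\mathcal S_\delta$ replaces $u$ by $u+\delta_\alpha^\top y_r$. The operators $\mathcal S_\delta$ are isometries of $L^2(\mathfrak m)$ and are strongly continuous in $\delta$. Also
$$\mathcal S_\delta\sqrt{f_\delta}-\sqrt f=\mathcal S_\delta(\sqrt{f_\delta}-\sqrt f)+\tfrac12\int_0^1\mathcal S_{s\delta}(\delta_\alpha^\top S_\alpha\sqrt f)\,ds .$$
It follows that $\{Q_\delta\}$ is differentiable in quadratic mean at $0$, with score $S+\varphi+\zeta$.

We can choose $\varphi$ arbitrarily close in $L^2(Q)$ to $-E(S\mid U,T)$, and $\zeta$ arbitrarily close to $E(S\mid U,X)-S$. The information $J$ of the submodel is then arbitrarily close to $\mathcal I_Q$.

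We can also make $J$ nonsingular. Since $\eta>0$, some admissible $\varphi_0$ has nonsingular covariance. After replacing $\varphi$ by $\varphi+s\varphi_0$, the determinant of $J$ is a nonzero polynomial in $s$. It does not vanish for small $s\ne0$.

*Step 4: conclusion.* Suppose that I2 holds at $P$. By (3) and (22), for every $b\in\mathcal T$,
$$|V^{1/2}D_Q(b)|\le A_R\|\Pi_Qb\|_{L^2(Q)},\qquad A_R=1+C_0\|V\|^{1/2}/R .$$
Let $\Pi_Qb\to-v^\top S_{\rm eff}$. Then $D_Q(b)\to\mathcal I_Qv$ by (4). As $v$ is arbitrary, $\mathcal I_QV\mathcal I_Q\preceq A_R^2\mathcal I_Q$, and hence $\|V^{1/2}\mathcal I_QV^{1/2}\|\le A_R^2$.

Choose the submodel so that $\|V^{1/2}JV^{1/2}\|\le A_R^2+1/R$. Then
$$J^{-1}\succeq V/(A_R^2+1/R).$$
Applying (20) and Anderson's lemma, and letting $R\to\infty$, proves the lower bound in (i).

If the left side of (6) exceeded the right side, we could choose $\varepsilon_j\downarrow0$, $n_j\uparrow\infty$ and members of $\mathcal N_{\varepsilon_j}$ along which the excess persists. This contradicts Theorem 1(ii), applied in $\mathcal P(L')$, and Anderson's lemma. So (6) holds.

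If I2 fails, some unit vector $v$ satisfies $v^\top D_P\equiv0$. By (22), $|v^\top D_Q(b)|\le C_0R^{-1}\|\Pi_Qb\|_{L^2(Q)}$, so $v^\top\mathcal I_Qv\le C_0^2R^{-2}$. Thus $v^\top J^{-1}v\ge(v^\top Jv)^{-1}$ can be made arbitrarily large. Applying (20) with the loss $1_{\{|x|>A\}}$ proves (ii). ∎

### A.6. Proof of Theorem 3

Take any sequence $(P_n,\gamma_n)\in\mathcal P(L)$, and put
$$H_n^*=(D_n^\top W_nD_n+k^{-1}I)^{-1/2}D_n^\top W_n .$$
Since $H_n^*W_n^{-1}H_n^{*\top}\preceq I$, we have $H_n^*\Sigma_nH_n^{*\top}\preceq I$ and $\|H_n^*\|\le\sqrt k$. Each inverse in the definition of $\Xi$ has norm at most $k$. On the event of Lemma 4, therefore,
$$\Xi(\theta)=\big|H_n^*\{Z_n+\sqrt nD_n(\theta-\gamma_n)\}\big|^2+o(1), \tag{24}$$
uniformly over $\theta\in\Gamma_n$ with $|\theta-\gamma_n|\le k^3n^{-1/2}$.

Let $\theta_*$ be the centre of the cube containing $\gamma_n$. By (14) and (15), it satisfies the first inequality in (7). Also $|H_n^*\sqrt nD_n(\theta_*-\gamma_n)|\le C/k$. By Lindeberg's theorem, every subsequential limit of the tight sequence $H_n^*Z_n$ has the form $\Omega^{1/2}Z$ with $\Omega\preceq I$. Since $|\Omega^{1/2}Z|\le|Z|$, we obtain $\liminf_nP_n(\gamma_n\in\mathcal C_n)\ge1-a$. The sequence was arbitrary, so the coverage is uniform.

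For the second claim, (17) shows that (24) covers all accepted centres. Since $H_n^*=H_n^*D_nH_n$, equations (18) and (24) give, uniformly over the same grid points,
$$\Xi(\theta)=x^\top B_nx+o_p(1),\qquad x=\sqrt n(\theta-\widehat\gamma),$$
where
$$B_n=V_n^{-1}(V_n^{-1}+k^{-1}I)^{-1}V_n^{-1}\to V^{-1}.$$
By (14) and (15), with probability tending to one all centres with $x$ in a given bounded set satisfy the first inequality in (7). The rescaled cubes have side $k^{-2}\to0$ and, since $\gamma$ is interior, they cover any such set with probability tending to one. The Hausdorff convergence follows. ∎
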